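# Balance without Foot Placement for a Point-Foot Pendulum on Swaying Rigid Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**—A robot with a passive foot on a swaying surface is usually stabilized by moving its footholds, with the sway treated as a disturbance. This paper determines when foot placement can be given up altogether, and at what cost. The model is a point mass on a point foot, with a leg that can only push and a height confined to a prescribed band. On static ground, arbitrarily small horizontal forces defeat every controller that does not step. We prove that a known, smooth, periodic horizontal sway removes this obstruction if and only if its path is not contained in a line. Leg thrust alone then gives local exponential stability, both for standing and for walking on prescribed footholds. An exact condition is also given for aperiodic sway. We next prove that no causal standing controller withstands all horizontal forces of size greater than $mgR_P/H_1$. Here $mg$ is the weight, $R_P$ is the inradius of the convex hull of the sway path, and $H_1$ is the lowest permitted height. With unlimited thrust, a memoryless law approaches this bound as any periodic sway is sped up. For elliptical sway, the optimal margin is determined up to constant factors at every frequency. The stability result for periodic standing extends to full-order robots with a sufficiently light support leg.

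## I. Introduction

Legged robots on ships, trains, and aircraft must keep their balance on a dynamic rigid surface (DRS), that is, a rigid surface that accelerates in an inertial frame. Gao et al. [1] addressed horizontal sway for a humanoid with passive toe joints. They extended the angular-momentum-based linear inverted pendulum (ALIP) [2] to a forced model, the ALIP-DRS. They then proved that a footstep law stabilizes this model when the sway is known, periodic, and commensurate with the step duration.

That law corrects every error by relocating a foot. The model leaves no alternative, because its center of mass (CoM) stays at a constant height and its only input is the step length. On a narrow walkway or a cluttered deck, however, the footholds may not be free.

This paper asks how far the reliance on foot placement can be reduced. Releasing the CoM height provides one continuous input, the leg thrust. On static ground this input cannot balance a standing robot, since thrust only pushes the CoM away from the foot. A swaying surface carries the foot around beneath the CoM, so the robot can choose the direction of its push by choosing when to push. We show that the sway can thereby replace foot placement, and we find the limits of this effect.

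### A. Related work

*1) Control on accelerating ground:* Work after [1] has relaxed the need to know the surface motion. Stewart et al. [3] combine adaptive ankle torque with footstep planning. Chang et al. [4] reject unknown sinusoidal disturbances using continuous and discrete inputs together. A survey is given in [5]. These controllers compensate for the surface motion, whereas ours draws its control authority from it.

*2) Balance by height variation on static ground:* Koolen et al. [6] characterized the states from which a planar point-foot pendulum can balance by pushing. In three dimensions, capture with a fixed contact point requires that point to lie under the ballistic path of the CoM [7], a property destroyed by a small transverse push. Caron et al. [8] analyzed capturability with both the thrust and the center of pressure as inputs. Dai et al. [9] used vertical CoM motion to walk on footholds constrained in the sagittal plane, with foot placement retained in the frontal plane. These are the closest precedents for our use of thrust, and they assume a stationary surface. Robustness bounds for a constant-height pendulum with a finite foot appear in [10].

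*3) Stabilization through oscillation:* Kapitza's pendulum [11] is stabilized without feedback by sufficiently fast vertical vibration. Our mechanism uses feedback and horizontal motion, and it has no amplitude or frequency threshold. It is closer to Coron's return method [12], in which a nonstationary trajectory supplies controllability that is absent at an equilibrium.

Several of our tools are standard: Gramian feedback [13], the divergent component of motion [14], and its Riccati-based variable-height form [8]. The one-sided correction in Section IV-B is in the spirit of Blackwell's approachability argument [15].

### B. Contribution

For a point-mass, point-foot model on a horizontally swaying surface, this paper provides:

- (a) A necessary and sufficient condition on a known sway for robust standing without steps. Under this condition, thrust also locally stabilizes walking on any prescribed plan with bounded step lengths and a minimum step duration. Neither periodicity nor commensurability is needed (Theorem 1).
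- (b) A bound on the force that any standing controller can withstand, with a law that approaches it under fast periodic sway and unlimited thrust. In this limit, the point foot tolerates the same force as a flat foot shaped like the convex hull of the sway path (Theorem 2).
- (c) Matching bounds, up to constants, for every elliptical sway. At low frequency the margin scales as the fourth power of the frequency (Theorem 3).

We also extend the stability of periodic standing to full-order robots with a light support leg in a nonsingular posture (Theorem 4).

Section II defines the model and its disturbance margin. Section III proves (a), and Section IV proves (b) and (c). Section V treats the full-order robot. Sections VI and VII give the discussion and conclusion.

## II. Variable-Height ALIP-DRS Model

This section frees the CoM height in the model of [1] and defines the quantity to be bounded.

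### A. Dynamics

Let $\hat{\mathbf z}$ be the upward unit vector. For $\mathbf n\in\mathbb R^3$, write $\mathbf n_h$ for its horizontal part and $n_z$ for its vertical coordinate. The symbol $\mathbf u$ always denotes a horizontal unit vector.

The surface is the plane of height zero, translated by a horizontal vector $\mathbf s(t)$, $t\in\mathbb R$. Throughout, $\mathbf s$ is $C^3$, and $\mathbf s$ and its first three derivatives are bounded.

A *footstep plan* is a piecewise-constant horizontal function $\mathbf f(t)$ whose jumps are bounded in size and separated by a fixed minimum time. The contact point is $\mathbf p=\mathbf s+\mathbf f$. *Standing* is the plan $\mathbf f\equiv\mathbf 0$.

Let $m$ be the mass, $\mathbf c$ the CoM position in the world frame, $z$ its height, and $\mathbf r=\mathbf c-\mathbf p$. As in [1], the foot is passive and does not slip, and the angular momentum about the CoM is zero. The ground force then has the form $m\lambda\mathbf r$, so

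$$\ddot{\mathbf c}=\lambda\mathbf r-g\hat{\mathbf z}+\mathbf d,\qquad \lambda\ge0. \tag{1}$$

The input $\lambda$ is called the *thrust*. The disturbance $\mathbf d(t)$ is a measurable horizontal force per unit mass. Both $\mathbf c$ and $\dot{\mathbf c}$ are continuous at foot switches.

**Remark 1 (Relation to the ALIP-DRS).** Fix a nominal height $H$ and let $l=\sqrt{g/H}$. The constraint $z\equiv H$ forces $\lambda\equiv l^2$. With $\mathbf d=\mathbf 0$ and $L_y=mH\dot c_x$, equation (1) becomes
$$\dot r_x=\frac{L_y}{mH}-\dot s_x,\qquad \dot L_y=mgr_x,$$
and similarly in the frontal plane. This is the ALIP-DRS of [1].

### B. Reference Solution

For any footstep plan, define

$$\mathbf c^*(t)=H\hat{\mathbf z}+\frac l2\int_{-\infty}^{\infty}e^{-l|t-t'|}\,\mathbf p(t')\,dt',\qquad \mathbf r^*=\mathbf c^*-\mathbf p. \tag{2}$$

Differentiating twice gives $\ddot{\mathbf c}^*=l^2\mathbf r^*-g\hat{\mathbf z}$, so $\mathbf c^*$ solves the ALIP-DRS. Since $|\mathbf p(t)-\mathbf p(t')|$ is at most a constant times $1+|t-t'|$, the vector $\mathbf r^*$ is bounded. If $\mathbf p$ is periodic, so is $\mathbf c^*$. Without feedback, this solution is unstable.

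### C. Disturbance Margin

Fix heights $0<H_1<H<H_2$, which may be arbitrarily close together.

A *standing controller* consists of an initial state at $t=0$ and a causal rule assigning to each disturbance a locally integrable thrust $\lambda\ge0$. Causality means that disturbances agreeing on $[0,t]$ receive thrusts agreeing almost everywhere on $[0,t]$. The rule may be discontinuous, have memory, and know the entire sway.

The controller *tolerates* $\delta$ if every disturbance with $|\mathbf d(t)|\le\delta$ produces a motion with $\mathbf r$ bounded and $H_1\le z\le H_2$ for all $t\ge0$. The *margin* $\delta^*(\mathbf s)$ is the supremum of the values tolerated by some standing controller.

Where indicated, we use *normalized units*, in which $H=g=l=1$.

## III. Leg-Thrust Control and Stability Analysis

This section constructs a thrust law, proves a limit that applies to every standing controller, and combines the two into an exact condition on the sway.

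### A. Time-Varying Thrust Law

In normalized units, let $\mathbf e=\mathbf c-\mathbf c^*$, $\boldsymbol\xi=\mathbf e+\dot{\mathbf e}$, and $v=\lambda-1$. Equation (1) gives

$$\dot{\mathbf e}=-\mathbf e+\boldsymbol\xi,\qquad \dot{\boldsymbol\xi}=\boldsymbol\xi+v(\mathbf r^*+\mathbf e)+\mathbf d. \tag{3}$$

There are three unstable coordinates and one input, but the input direction $\mathbf r^*$ moves with the sway. Define

$$\mathbf W(t)=\int_0^\infty e^{-4\sigma}\,\mathbf r^*(t+\sigma)\,\mathbf r^*(t+\sigma)^{\intercal}\,d\sigma .$$

When $\mathbf W(t)$ is positive definite, write $\langle\mathbf x,\mathbf y\rangle_t=\mathbf x^\intercal\mathbf W(t)^{-1}\mathbf y$, and let $\|\cdot\|_t$ be the associated norm. The thrust law is

$$\lambda=1-\langle\mathbf r^*,\boldsymbol\xi\rangle_t. \tag{4}$$

**Proposition 1 (Convergence under the thrust law).** Suppose $\mathbf W(t)$ is positive definite for $t\ge0$. Suppose also that, for some $K\ge1$, all $\mathbf x$, and all $t\ge t'\ge0$,

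$$\|\mathbf r^*(t)\|_t\le K,\qquad \|\mathbf x\|_t\le Ke^{(t-t')/4}\|\mathbf x\|_{t'}. \tag{5}$$

Let $E(t)=\max\{\|\mathbf e(t)\|_t,\|\boldsymbol\xi(t)\|_t\}$ and $D=\sup_t\|\mathbf d(t)\|_t$. If $E(t_0)+D\le1/(10K^2)$, then under (4), for all $t\ge t_0$,

$$E(t)\le5K\big(e^{-(t-t_0)/2}E(t_0)+D\big). \tag{6}$$

Moreover, $\tfrac12\le\lambda\le\tfrac32$, $|z-1|\le E/2$, and $|\mathbf e|\le E\sup|\mathbf r^*|/2$. ◇

*Proof:* We have $\dot{\mathbf W}=4\mathbf W-\mathbf r^*\mathbf r^{*\intercal}$ almost everywhere. Hence $V=\|\boldsymbol\xi\|_t^2$ satisfies

$$\begin{aligned}\dot V&=-2V-v^2+2v\langle\boldsymbol\xi,\mathbf e\rangle_t+2\langle\boldsymbol\xi,\mathbf d\rangle_t\\ &\le-(2-\|\mathbf e\|_t^2)V+2D\sqrt V.\end{aligned}$$

As long as $\|\mathbf e\|_t\le1$, it follows that
$$\|\boldsymbol\xi(t)\|_t\le e^{-(t-t_0)/2}E(t_0)+2D.$$
Solving the first equation of (3) and applying (5) gives

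$$\begin{aligned}\|\mathbf e(t)\|_t&\le Ke^{-3(t-t_0)/4}E(t_0)+K\int_{t_0}^te^{-3(t-t')/4}\|\boldsymbol\xi(t')\|_{t'}\,dt'\\ &\le5Ke^{-(t-t_0)/2}E(t_0)+\tfrac83KD.\end{aligned}$$

Thus (6) holds as long as $\|\mathbf e\|_t\le1$. Its right side is at most $1/(2K)<1$, so by continuity it holds for all $t\ge t_0$.

Then $|v|\le KE\le1/2$. The last two bounds follow from $|\mathbf n\cdot\mathbf e|\le(\mathbf n^\intercal\mathbf W\mathbf n)^{1/2}\|\mathbf e\|_t$ and $r_z^*=1$. □

### B. Limit Imposed by Nearly Collinear Sway

Return to physical units and set

$$\chi=\frac{H_2}{H_1},\qquad \mu_i=\sqrt{gH_i^3},\qquad \nu=\frac{\mu_1}{H_2^2},\qquad \nu'=\frac{\mu_2}{H_1^2}=\chi^{7/2}\nu.$$

The following integral measures how much the surface acceleration varies in direction $\mathbf u$ near time $t_0$:

$$I(t_0,\mathbf u)=\int_0^\infty e^{-\nu|t-t_0|}\,\big|\mathbf u\cdot(\ddot{\mathbf s}(t)-\ddot{\mathbf s}(t_0))\big|\,dt.$$

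**Proposition 2 (Necessity of variation in every direction).** Every sway satisfies

$$\delta^*(\mathbf s)\le2\chi^6\nu\,\liminf_{t_0\to\infty}\min_{\mathbf u}I(t_0,\mathbf u). \tag{7}$$

If $\mathbf s$ is $C^4$, then also

$$\delta^*(\mathbf s)\le4\chi^{10}\,\frac{H_1}{g}\,\sup_t|\mathbf s^{(4)}(t)|. \tag{8}$$

◇

*Rationale of proof:* Where $I$ is small, boundedness of the past and the future forces the undisturbed robot close to one particular state. A constant force starting at that moment would require a different state, and the controller cannot anticipate it.

*Proof:* Take a controller that tolerates $\delta$, and fix $t_0$ and $\mathbf u$. Along any of its motions with $|\mathbf d|\le\delta$, define

$$\theta=\frac{\mathbf u\cdot\mathbf r}{z}-\frac{\mathbf u\cdot\ddot{\mathbf s}(t_0)}g,\qquad w=z^2\dot\theta.$$

The thrust cancels when $w$ is differentiated using (1):

$$\dot w=z(g\theta+\psi),\qquad \psi=\mathbf u\cdot\big(\mathbf d-\ddot{\mathbf s}(t)+\ddot{\mathbf s}(t_0)\big).$$

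Consider the Riccati equation $\dot\mu=\mu^2/z^2-gz$. Its right side is nonpositive at $|\mu|=\mu_1$ and nonnegative at $|\mu|=\mu_2$. Hence the solution $\mu_-$ with $\mu_-(0)=-\mu_1$ stays in $[-\mu_2,-\mu_1]$.

The interval $[\mu_1,\mu_2]$ is invariant backward in time. Solve backward from $\mu(j)=\mu_1$ and take a limit point of the values at time zero as $j\to\infty$. This gives a solution $\mu_+$ that stays in $[\mu_1,\mu_2]$ for all $t\ge0$.

The functions $\zeta_\pm=w+\mu_\pm\theta$ satisfy

$$\dot\zeta_\pm=\frac{\mu_\pm}{z^2}\zeta_\pm+z\psi,\qquad \nu\le\frac{|\mu_\pm|}{z^2}\le\nu'. \tag{9}$$

The equation for $\zeta_+$ has one bounded solution, and every other solution tends to $\pm\infty$. In the latter case $\dot\theta=(\zeta_+-\mu_+\theta)/z^2$ contradicts the boundedness of $\theta$. Therefore

$$\zeta_+(t_0)=-\int_{t_0}^\infty\exp\Big(-\int_{t_0}^t\frac{\mu_+}{z^2}\Big)\,z\psi\,dt. \tag{10}$$

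First take $\mathbf d\equiv\mathbf 0$. Equations (9) and (10) give

$$|\zeta_\pm(t_0)|\le\varepsilon:=H_2I(t_0,\mathbf u)+C_0e^{-\nu t_0},$$

where $C_0$ bounds $|\zeta_-(0)|$ independently of $t_0$ and $\mathbf u$. Subtracting $\zeta_-$ from $\zeta_+$ gives $|\theta(t_0)|\le\varepsilon/\mu_1$. Consequently,

$$|w(t_0)+\mu\theta(t_0)|\le\frac{\mu_2}{\mu_1}\varepsilon=\chi^{3/2}\varepsilon\quad\text{for all }\mu\in[\mu_1,\mu_2]. \tag{11}$$

Now take $\mathbf d=\mathbf 0$ up to $t_0$ and $\mathbf d=\delta\mathbf u$ afterward. By causality, $\theta(t_0)$ and $w(t_0)$ are unchanged. Applying (10) to this second motion, with its own $\mu_+$, and using (11) yields

$$\frac{H_1\delta}{\nu'}-H_2I(t_0,\mathbf u)\le\chi^{3/2}\varepsilon.$$

Thus $\delta\le2\chi^{3/2}\nu'\varepsilon/H_1$. Minimizing over $\mathbf u$ and taking the lower limit in $t_0$ proves (7).

For (8), choose $\mathbf u$ perpendicular to $\mathbf s^{(3)}(t_0)$. Taylor's theorem then gives $I(t_0,\mathbf u)\le2\nu^{-3}\sup|\mathbf s^{(4)}|$. □

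### C. Main Stability Theorem

Call the sway *persistently two-dimensional* if there are $T_0,\kappa>0$ such that

$$\max_{[t,t+T_0]}\mathbf u\cdot\ddot{\mathbf s}-\min_{[t,t+T_0]}\mathbf u\cdot\ddot{\mathbf s}\ge\kappa\quad\text{for all }t\ge0\text{ and all }\mathbf u. \tag{12}$$

**Theorem 1 (Exact condition for balance without foot placement).** For model (1) with a known sway, the following are equivalent.

1. The sway is persistently two-dimensional.
2. For every footstep plan, law (4) is defined and locally exponentially stabilizes $\mathbf c^*$ in the following sense. In normalized units, let $\mathbf X=(\mathbf e,\dot{\mathbf e})$. There are $C,\varepsilon>0$ such that $|\mathbf X(t_0)|+\sup|\mathbf d|\le\varepsilon$ implies $\frac12\le\lambda\le\frac32$ and
$$|\mathbf X(t)|\le C\big(e^{-(t-t_0)/2}|\mathbf X(t_0)|+\sup|\mathbf d|\big),\qquad t\ge t_0\ge0.$$
3. The margin $\delta^*(\mathbf s)$ is positive.

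For periodic sway, these conditions hold if and only if the sway path is not contained in a line. ◇

*Proof:* (1 ⇒ 2) Use normalized units and let $\mathbf G=\hat{\mathbf z}+\ddot{\mathbf s}$. Fix a unit vector $\mathbf n$ and a time $t\ge0$, and put $\eta=1/(2+2\sup|\ddot{\mathbf s}|)$.

If $|\mathbf n_h|\le\eta$, then $|\mathbf n\cdot\mathbf G|\ge1/2$ everywhere. Otherwise, (12) gives $|\mathbf n\cdot\mathbf G|\ge\eta\kappa/2$ somewhere in $[t,t+T_0]$.

The function $\mathbf G$ is Lipschitz, and foot switches have a minimum spacing. Hence $[t,t+T_0]$ contains a switch-free interval of length $b>0$ on which $\mathbf n\cdot\mathbf G$ has constant sign and modulus at least $\kappa'>0$. Neither $b$ nor $\kappa'$ depends on $t$ or $\mathbf n$.

On this interval, $\mathbf r^*-\ddot{\mathbf r}^*=\mathbf G$. Let $\varphi\ge0$ be a translate of a fixed nonzero smooth bump, supported inside the interval. Integration by parts gives

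$$\Big|\int(\varphi-\ddot\varphi)\,\mathbf n\cdot\mathbf r^*\Big|=\Big|\int\varphi\,\mathbf n\cdot\mathbf G\Big|\ge\kappa'\int\varphi.$$

By the Cauchy–Schwarz inequality, $\int_t^{t+T_0}(\mathbf n\cdot\mathbf r^*)^2$ has a uniform positive lower bound. Thus $\mathbf W(t)$ is uniformly positive definite. It is also bounded, so the norms $\|\cdot\|_t$ are uniformly equivalent to the Euclidean norm. Condition (5) follows, and Proposition 1 gives statement 2.

(2 ⇒ 3) Take the standing plan and start on $\mathbf c^*$. Sufficiently small disturbances keep $\mathbf r$ bounded and $z$ inside $[H_1,H_2]$.

(3 ⇒ 1) Suppose (12) fails. For each integer $j\ge1$, there are a direction $\mathbf u_j$ and an interval of length $2j$ in $[0,\infty)$ on which $\mathbf u_j\cdot\ddot{\mathbf s}$ varies by less than $1/j$. The midpoint $t_j$ is at least $j$, and

$$I(t_j,\mathbf u_j)\le\frac2{\nu j}+\frac{4\sup|\ddot{\mathbf s}|}{\nu}e^{-\nu j}\longrightarrow0.$$

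Proposition 2 gives $\delta^*=0$.

Finally, for periodic $\mathbf s$, the function $\mathbf u\cdot\ddot{\mathbf s}$ is constant exactly when $\mathbf u\cdot\mathbf s$ is constant. If this happens for some $\mathbf u$, then (12) fails. If it happens for none, compactness of the unit circle gives (12) with $T_0$ equal to the period. □

**Remark 2 (The motions tested in [1]).** The two-axis sway of simulation Case D satisfies Theorem 1, whereas the single-axis sways do not. Prescribed steps can supply the missing direction.

To see this, suppose the whole contact path $\mathbf p$ is periodic. If $\mathbf n\cdot\mathbf r^*\equiv0$, then $\mathbf n\cdot\ddot{\mathbf c}^*=-gn_z$. Periodicity forces $n_z=0$ and makes $\mathbf n\cdot\mathbf p$ constant. Hence $\mathbf W$ is uniformly positive definite whenever $\mathbf p$ is not contained in a line, and Proposition 1 applies. This covers periodic stepping on two fixed side-by-side footholds under a commensurate sagittal sway.

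## IV. Sharp Limits on the Disturbance Margin

This section determines how large the margin can be. Let $P$ be the closed convex hull of the sway path. Let $R_P$ be its inradius, the radius of the largest disk contained in $P$.

### A. Upper Bound for Every Controller

**Proposition 3 (Inradius bound).** Every sway satisfies $\delta^*(\mathbf s)\le gR_P/H_1$. ◇

*Proof:* Take a controller that tolerates $\delta$. Fix $\mathbf u$, let $h_P(\mathbf u)=\max_{\mathbf x\in P}\mathbf u\cdot\mathbf x$, and now define

$$\theta=\frac{\mathbf u\cdot\mathbf c-h_P(\mathbf u)}z+\frac\delta g,\qquad w=z^2\dot\theta,\qquad\zeta=w+\mu_1\theta.$$

Equation (1) gives

$$\dot w=gz\theta+\lambda z\big(h_P(\mathbf u)-\mathbf u\cdot\mathbf s\big)+z(\mathbf u\cdot\mathbf d-\delta).$$

The middle term is nonnegative because the leg can only push. Under $\mathbf d=\delta\mathbf u$, we therefore have

$$\dot\zeta\ge\frac{\mu_1}{z^2}\zeta+\Big(gz-\frac{\mu_1^2}{z^2}\Big)\theta,\qquad \dot\theta=\frac{\zeta-\mu_1\theta}{z^2}.$$

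The bracket is nonnegative since $z\ge H_1$. If $\theta$ and $\zeta$ are both positive at some time, they remain positive under this force, and $\dot\zeta\ge\nu\zeta$. Then $\zeta\to\infty$, which is incompatible with bounded $\theta$.

The force $\delta\mathbf u$ may start at any time. By causality, the *undisturbed* motion must therefore have $\zeta\le0$ whenever $\theta>0$. At those times $\dot\theta\le-\nu\theta$, so $\limsup_{t\to\infty}\theta\le0$.

This holds for every $\mathbf u$ along the same undisturbed motion. Any limit point $\mathbf c_\infty$ of that motion thus satisfies

$$\mathbf u\cdot\mathbf c_\infty+\frac{H_1\delta}{g}\le h_P(\mathbf u)\quad\text{for all }\mathbf u.$$

Hence $P$ contains a disk of radius $H_1\delta/g$. □

### B. Memoryless Thrust Law

Let $\mathbf q$ be horizontal, $R,\tau>0$, and $0<\beta\le1$. We say that the sway *$(\beta,\tau)$-surrounds* the disk with center $\mathbf q$ and radius $R$ if the following holds. For every $\mathbf u$ and every interval of length $\tau$, the inequality $\mathbf u\cdot(\mathbf s-\mathbf q)\ge R$ is satisfied for a total time of at least $\beta\tau$.

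For a target $\mathbf c_0=\mathbf q+H_0\hat{\mathbf z}$ with $H_0>0$, consider

$$\lambda=k\max\big\{0,\,-\mathbf r\cdot\big(\dot{\mathbf c}+l(\mathbf c-\mathbf c_0)\big)\big\}. \tag{13}$$

This law takes the component of a proportional-derivative command along the leg and discards it when it would pull. It uses no clock, sway model, or prediction.

**Proposition 4 (Balance under unknown fast sway).** Fix $H_0,R,S>0$, $0<\beta\le1$, and $0\le\delta<gR/H_0$. There are $k_0,h,C>0$ with the following property.

Suppose $|\mathbf s-\mathbf q|\le S$, the sway $(\beta,\tau)$-surrounds the disk with center $\mathbf q$ and radius $R$, and $k_0\le k\le h/\tau$. Start the standing robot at rest at $\mathbf c_0$. Then, under (13) and any $|\mathbf d|\le\delta$,

$$|\mathbf c(t)-\mathbf c_0|\le C/k,\qquad0\le\lambda(t)\le C\qquad\text{for all }t\ge0.$$

◇

*Rationale of proof:* An error that points sufficiently upward is reduced by gravity. For any other error, the sway spends part of each window placing the foot where a push reduces it.

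*Proof:* Use normalized units and take $\mathbf q=\mathbf 0$. There is $\gamma\in(0,1]$ such that every unit vector $\mathbf n$ satisfies at least one of

$$\text{(A)}\ \ n_z-\delta|\mathbf n_h|\ge\gamma,\qquad\text{(B)}\ \ R|\mathbf n_h|-H_0n_z\ge\gamma.$$

Indeed, if both left sides were nonpositive, then $R|\mathbf n_h|\le H_0n_z\le H_0\delta|\mathbf n_h|$, which forces $\mathbf n=\mathbf 0$. Their maximum is thus positive on the compact unit sphere.

Set

$$\Lambda=\max\{S+H_0+1,\ \delta+2\},\quad B=\frac{8\Lambda}{\beta\gamma^2},\quad k_0=\frac{24B}\gamma,\quad h=\frac\gamma{16\Lambda^3}.$$

Here let $\mathbf e=\mathbf c-\mathbf c_0$, $\mathbf y=k(\dot{\mathbf e}+\mathbf e)$, and $\mathbf a=\hat{\mathbf z}-\mathbf d-\dot{\mathbf e}$. Then $\lambda=\max\{0,-\mathbf r\cdot\mathbf y\}$, and

$$\dot{\mathbf y}=k(\lambda\mathbf r-\mathbf a),\qquad\frac1{2k}\frac d{dt}|\mathbf y|^2=-\lambda^2-\mathbf y\cdot\mathbf a. \tag{14}$$

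As long as $|\mathbf y|\le3B$, the equation $\dot{\mathbf e}=-\mathbf e+\mathbf y/k$ gives $|\mathbf e|\le3B/k$ and $|\dot{\mathbf e}|\le6B/k$. Both are at most $\gamma/4$. It follows that $|\mathbf r|,|\mathbf a|\le\Lambda$ and $|\dot{\mathbf y}|\le4kB\Lambda^2$. Within a window of length $\tau$ that starts at the value $\mathbf y_0$, we then have

$$|\mathbf y-\mathbf y_0|\le\frac{\gamma B}{4\Lambda}\le\frac B8. \tag{15}$$

We show by induction that $|\mathbf y|\le2B$ at all multiples of $\tau$. This holds initially because $\mathbf y(0)=\mathbf 0$. If it holds at the start of a window, (15) keeps $|\mathbf y|<3B$ throughout that window. If $|\mathbf y_0|\le B$, then (15) also completes the induction step.

Otherwise, put $\mathbf n=\mathbf y_0/|\mathbf y_0|$. In case (A), $\mathbf n\cdot\mathbf a\ge3\gamma/4$. Equation (15) gives $\mathbf y\cdot\mathbf a\ge\gamma|\mathbf y_0|/2$, so $|\mathbf y|$ decreases by (14).

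In case (B), take $\mathbf u$ along $\mathbf n_h$, or arbitrarily if $\mathbf n_h=\mathbf 0$. Since $\mathbf r=H_0\hat{\mathbf z}-\mathbf s+\mathbf e$, we have $-\mathbf n\cdot\mathbf r\ge3\gamma/4$ whenever $\mathbf u\cdot\mathbf s\ge R$. At those times, (15) gives $\lambda\ge\gamma|\mathbf y_0|/2$. The integral of $-\lambda^2-\mathbf y\cdot\mathbf a$ over the window is therefore at most

$$\tau\Big(-\frac{\beta\gamma^2}4|\mathbf y_0|^2+2\Lambda|\mathbf y_0|\Big)\le0.$$

In both cases the window ends with $|\mathbf y|\le|\mathbf y_0|$, which completes the induction. Thus $|\mathbf e|\le3B/k$ and $\lambda\le3B\Lambda$ for all time. □

### C. Exact Margin under Fast Sway

**Theorem 2 (The sway path as a support region).** Let $\mathbf s_0$ be a periodic sway whose path has convex hull $P$, and let $\mathbf s_\omega(t)=\mathbf s_0(\omega t)$. For model (1), which has no upper limit on thrust,

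$$\sup_{\omega>0}\delta^*(\mathbf s_\omega)=\lim_{\omega\to\infty}\delta^*(\mathbf s_\omega)=\frac{gR_P}{H_1}.$$

Every $\delta$ with $0\le\delta<gR_P/H_1$ is tolerated by a single law of the form (13) for all sufficiently large $\omega$. ◇

*Proof:* Proposition 3 gives the upper bound and settles the case $R_P=0$. Otherwise, fix $\delta<gR_P/H_1$. Choose $R<R_P$ and $H_0\in(H_1,H_2)$ with $\delta<gR/H_0$. Let $\mathbf q$ be the center of a largest disk in $P$.

For every $\mathbf u$, some point of the path has $\mathbf u\cdot(\mathbf s_0-\mathbf q)\ge R_P$. By uniform continuity, $\mathbf u\cdot(\mathbf s_0-\mathbf q)\ge R$ on a fraction $\beta>0$ of each period, with $\beta$ independent of $\mathbf u$. Thus $\mathbf s_\omega$ $(\beta,\tau)$-surrounds the disk of radius $R$, where $\tau$ is its period.

In Proposition 4, fix $k\ge k_0$ with $C/k<\min\{H_0-H_1,H_2-H_0\}$. For all large $\omega$ we have $k\tau\le h$, and (13) tolerates $\delta$. □

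**Remark 3 (Comparison with a flat foot).** The proof of Proposition 3 uses only that the contact point lies in $P$. It therefore also applies to a flat foot $P$ on static ground with a freely controlled center of pressure. That foot attains the bound by holding $\mathbf c=\mathbf q+H_1\hat{\mathbf z}$ with $\lambda=g/H_1$ and $\mathbf p=\mathbf q+H_1\mathbf d/g$. In the fast limit, the passive point foot thus has exactly the margin of an actuated flat foot of shape $P$.

### D. Margin at Every Frequency

Any single-frequency sway that is not confined to a line is an ellipse, up to a rotation and a shift of time.

**Theorem 3 (Fourth-power law for elliptical sway).** Let $\mathbf s(t)=(A_x\cos\omega t,\ A_y\sin\omega t,\ 0)$ with $\omega>0$ and $A=\min\{A_x,A_y\}>0$. There are $C_1,C_2>0$, depending only on $H_1/H$ and $H_2/H$, such that

$$C_1\,l^2A\min\{1,(\omega/l)^4\}\ \le\ \delta^*(\mathbf s)\ \le\ C_2\,l^2A\min\{1,(\omega/l)^4\}.$$

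The lower bound is achieved by law (4), with $l^2/2\le\lambda\le3l^2/2$. ◇

*Proof:* Proposition 3 gives $\delta^*\le gA/H_1$. In (7), take $\mathbf u$ along the minor axis and let $t_0$ run through the extrema of $\mathbf u\cdot\mathbf s$. Then $I\le2A\omega^4/\nu^3$, so $\delta^*\le4\chi^{10}H_1A\omega^4/g$. These two inequalities give the upper bound.

For the lower bound, use normalized units. Equation (2) gives
$$\mathbf r^*=\hat{\mathbf z}-\frac{\omega^2}{1+\omega^2}\mathbf s.$$
For $\mathbf n\ne\mathbf 0$, the function $F=\mathbf n\cdot\mathbf r^*$ is a constant plus a sinusoid of amplitude

$$\alpha\ge\tfrac12A\min\{1,\omega^2\}\,|\mathbf n_h|. \tag{16}$$

Let $Q_t=(\mathbf n^\intercal\mathbf W(t)\mathbf n)^{1/2}$. This is the norm of $F(t+\cdot)$ in $L^2([0,\infty),e^{-4\sigma}d\sigma)$, and it is positive. We claim that, for an absolute constant $C$ and all $t\ge t'$,

$$|F(t)|\le CQ_t,\qquad\min\{1,\omega^2\}\,\alpha\le CQ_t,\qquad Q_{t'}\le C(1+t-t')^2Q_t. \tag{17}$$

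For $\omega\ge1$, expand $F(t+\sigma)$ in the functions $1,\cos\omega\sigma,\sin\omega\sigma$. Their Gram matrix is continuous and positive definite, and it tends to $\operatorname{diag}(\frac14,\frac18,\frac18)$ as $\omega\to\infty$. Hence $Q_t$ is uniformly comparable to $(n_z^2+\alpha^2)^{1/2}$, which proves (17) in this range.

For $\omega\le1$, use instead

$$F(t+\sigma)=F(t)+\dot F(t)\frac{\sin\omega\sigma}\omega+\ddot F(t)\frac{1-\cos\omega\sigma}{\omega^2}.$$

As $\omega\to0$, the three basis functions tend to $1,\sigma,\sigma^2/2$. Their Gram matrix is therefore continuous and positive definite on the compact range $0\le\omega\le1$. Thus $Q_t$ is uniformly comparable to $|(F,\dot F,\ddot F)(t)|$.

This gives the first inequality in (17). The second follows from $\omega^4\alpha^2=\omega^2\dot F^2+\ddot F^2$. The third follows on setting $\sigma=t'-t$, since the basis functions and their first two derivatives are bounded by $(1+|\sigma|)^2$.

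By duality, $\|\mathbf x\|_t=\max_{\mathbf n\ne\mathbf 0}(\mathbf n\cdot\mathbf x)/Q_t$. The first and third inequalities in (17) therefore imply (5) with an absolute $K$. The second inequality and (16) imply, for horizontal $\mathbf d$,

$$\|\mathbf d\|_t\le\frac{2C|\mathbf d|}{A\min\{1,\omega^4\}}.$$

Start the robot on $\mathbf c^*$. By Proposition 1, it stays bounded and within the height band whenever

$$D\le\min\Big\{\frac1{10K^2},\ \frac{2(1-H_1)}{5K},\ \frac{2(H_2-1)}{5K}\Big\}.$$

This proves the lower bound. □

## V. Stability Analysis for Full-Order Model

This section shows that stable standing persists for a multibody robot whose support leg is light.

Consider an open-chain rigid robot whose support foot stays fixed to the surface. Its only passive joints are two toe joints, whose axes $\mathbf a_1,\mathbf a_2$ pass through the contact point. Multiply the masses and inertias of the support leg by $\epsilon>0$.

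Let $\mathbf h$ collect the deviations of the trunk orientation, and of the joint angles of all other limbs, from constant references. We make two kinematic assumptions, both evaluated at $\epsilon=0$:

- (A1) The pair $(\mathbf r,\mathbf h)$ is a smooth coordinate system near the curve $(\mathbf r^*(t),\mathbf 0)$.
- (A2) The vectors $\mathbf a_1,\mathbf a_2,\mathbf r$ are linearly independent along that curve.

Following the input-output linearizing layer of [1], the joint torques are chosen to impose

$$\ddot{\mathbf h}=-K_d\dot{\mathbf h}-K_p\mathbf h,\qquad\ddot z=\lambda z-g. \tag{18}$$

Here $K_p,K_d>0$ are scalar gains, and $\lambda$ is given by (4).

**Theorem 4 (Full-order standing without steps).** Let the sway be known, periodic, and not contained in a line. Assume (A1), (A2), and $\mathbf d=\mathbf 0$. For all sufficiently small $\epsilon>0$, joint torques can impose (18) near the reference. The closed loop has a locally exponentially stable periodic solution with positive normal force. This solution tends to $(\mathbf c^*,\mathbf h=\mathbf 0)$ as $\epsilon\to0$. ◇

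*Proof:* An acceleration can be produced by the actuators exactly when it satisfies the two passive-joint equations

$$\mathbf a_i\cdot\Big(\tfrac1m\dot{\mathbf L}_{CoM}+\mathbf r\times(\ddot{\mathbf c}+g\hat{\mathbf z})\Big)=0,\qquad i=1,2, \tag{19}$$

where $\mathbf L_{CoM}$ is the angular momentum about the CoM. Since the surface only translates,
$$\mathbf L_{CoM}/m=\mathbf J\dot{\mathbf r}+\mathbf J_h\dot{\mathbf h},$$
with matrices smooth in $(\mathbf r,\mathbf h,\epsilon)$. At $\epsilon=0$ we have $\mathbf J=\mathbf 0$, because all massive bodies translate together when $\dot{\mathbf h}=\mathbf 0$.

Impose (18) and write $\ddot{\mathbf c}=\lambda\mathbf r-g\hat{\mathbf z}+\mathbf b$ with $\mathbf b$ horizontal. Then (19) is a linear system for $\mathbf b$. At $\epsilon=0$, its linear part is
$$\mathbf b\mapsto\big(\mathbf a_i\cdot(\mathbf r\times\mathbf b)\big)_{i=1,2}.$$
Since $z>0$, the map $\mathbf b\mapsto\mathbf r\times\mathbf b$ is a bijection from the horizontal plane onto $\mathbf r^\perp$. The linear part is therefore invertible by (A2).

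Thus (19) determines $\mathbf b$ near the reference for small $\epsilon$. It gives $\mathbf b=\mathbf 0$ when $\epsilon=0$ and $\mathbf h=\dot{\mathbf h}=\mathbf 0$. The closed loop is a periodic differential equation, smooth in the state and in $\epsilon$ near $\epsilon=0$.

At $\epsilon=0$, the reference is a fixed point of the period map, and its monodromy matrix is block triangular. The block for $(\mathbf h,\dot{\mathbf h})$ has spectral radius below one by (18). The other block belongs to (1) under (4). Differentiating the exponential estimate of Theorem 1 at the fixed point shows that its spectral radius is also below one.

The implicit function theorem gives a nearby fixed point for small $\epsilon$. Its multipliers remain inside the unit circle by continuity. Along this solution, the normal force $m\lambda z$ is close to $mg$ and hence positive. □

## VI. Discussion

This section interprets the bounds and states their scope.

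Consider the pendulum model with the Digit mass used in [1], $m=46.1$ kg, and a height band of 0.85–0.95 m. Under circular sway of radius 4 cm, Theorem 2 gives a limiting tolerable force of about 21 N. At a period of 5.6 s, one of the hardware periods in [1], inequality (8) allows at most 3.1 N. Under a single-axis sway of any amplitude and frequency, the standing margin is zero. Thrust can therefore replace foot placement for small errors, while large pushes still call for a step.

Fast sway does not require high friction in Proposition 4. The ground force points along the leg, so the required friction coefficient is $|\mathbf r_h|/z$. For large $k$ this is at most about $S/H_0$, whatever the surface acceleration.

The results have several limitations:

- The stability statements are local, and the constants in Proposition 4 and Theorem 3 are not optimized.
- Law (4) needs the future sway. Both laws need the CoM state in the world frame.
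- The thrust bound in Proposition 4 deteriorates as $\delta$ approaches its limit. We have not determined the exact margin under a fixed force limit or at a finite frequency.
- The impossibility results assume zero angular momentum about the CoM. A robot that swings its arms or trunk has additional authority.
- Theorem 4 does not quantify how light the leg must be, and no simulations or experiments are reported.

## VII. Conclusion

This paper has determined when the foot-placement feedback of the ALIP-DRS framework can be replaced by leg thrust. For the variable-height point-foot pendulum under known horizontal sway, robust standing is possible exactly when the sway is persistently two-dimensional. The same condition allows locally stable walking on prescribed footholds.

No standing controller has a margin above $gR_P/H_1$, and a memoryless law approaches this value under fast periodic sway with unlimited thrust. For slow elliptical sway, the optimal margin is of fourth order in the frequency. Stable periodic standing persists for full-order robots with a sufficiently light support leg in a nonsingular posture.
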